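# The size of linear programs for testing optimality of perfect matchings and of stable sets in claw-free graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ventura and Eisenbrand showed that the constraints of the perfect matching polytope which are active at a given perfect matching have an extended formulation of size $O(n^3)$ in a graph with $n$ nodes. We sharpen and generalize this theorem. First, for the complete graph, every extended formulation of these constraints has $\Omega(n^3)$ inequalities, so the extension complexity is $\Theta(n^3)$. No symmetry is assumed. Second, for every claw-free graph with $n$ nodes, the constraints of the stable set polytope which are active at a given stable set have an extended formulation of size $O(n^4)$, constructible in polynomial time. This settles a case proposed by Ventura and Eisenbrand.

**Keywords:** matching, extended formulation, radial cone, rectangle covering, stable set polytope, claw-free graphs.

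## 1. Introduction

The perfect matching polytope $P(G)$ of a graph $G=(V,E)$ is the convex hull of the characteristic vectors $\chi^M$ of its perfect matchings. By a theorem of Edmonds [4], it is the solution set of

$$
x(\delta(v))=1\ \ (v\in V),\qquad x_e\ge 0\ \ (e\in E),\qquad x(\delta(U))\ge 1\ \ (U\subset V,\ |U|\text{ odd}). \tag{1}
$$

An *extended formulation* of a polyhedron $Q$ is a linear system whose solution set has $Q$ as an affine image. Its *size* is the number of its inequalities, and the least possible size is the *extension complexity* $\operatorname{xc}(Q)$. Yannakakis [13] ruled out symmetric formulations of polynomial size for $P(K_n)$, and Rothvoss [10] proved that $\operatorname{xc}(P(K_n))=2^{\Omega(n)}$.

Less is needed to decide whether one given vertex $v$ of a polyhedron $P$ is optimal. The constraints active at $v$ define the *radial cone* $v+\operatorname{cone}(P-v)$. A linear function is bounded above on this cone exactly when $v$ maximizes it over $P$.

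Ventura and Eisenbrand [11] proved that the radial cone of $P(G)$ at $\chi^M$ has an extended formulation of size $O(|V||E|)$. We use their construction in the following form, in which parallel edges are allowed. Keep the degree equations and the inequalities $x_e\ge0$ for $e\notin M$. For each $m\in M$, delete $m$, contract the other edges of $M$, and require a flow of value at least $1-x_m$ between the ends of $m$ under the capacities $x$. By the max-flow min-cut theorem, this expresses the odd cut inequalities with $\delta(U)\cap M=\{m\}$.

Walter and Weltge [12] reproved the resulting bound $O(n^3)$ by blocking duality. To our knowledge, no better upper bound was known for $K_n$, and no lower bound beyond the dimension bound $\Omega(n^2)$. The paper [11] also proposed two further candidates for compact radial cones: the odd cut polyhedron, and the stable set polytope of a claw-free graph. Walter and Weltge proved an exponential lower bound for the first. For the second, Faenza, Oriolo and Stauffer [5] gave extended formulations of the whole polytope, based on a decomposition theorem and on matchings. These are not of polynomial size, and by [10] they cannot be.

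We prove two results.

* **The cubic bound is exact for complete graphs** (Theorem 2.1). The radial cones at the vertices of $P(K_n)$ have extension complexity $\Theta(n^3)$. The lower bound holds for every polyhedron which contains $P(K_n)$ and satisfies the active odd cut inequalities.
* **Compactness extends to claw-free graphs** (Theorem 3.1). If $G$ is claw-free and has $n$ nodes, then the radial cone at each vertex of its stable set polytope has an extended formulation of size $O(n^4)$. The case of line graphs contains the compactness theorem of [11], which is also an ingredient of our proof.

The lower bound is a bound on rectangle coverings in the sense of [13]. This may be compared with the spanning tree polytope, which also has a cubic formulation by flows. There, coverings with $O(n^2\log n)$ rectangles exist [6], and superquadratic lower bounds were obtained only recently by Pelleriti and Pokutta [9]. We do not weight the entries of the slack matrix in advance. Given a small family of rectangles, we build an alternating cycle which escapes it, spending one matching edge on each rectangle that could cover the entry in question.

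## 2. A cubic lower bound for the active constraints

Logarithms are to base 2. Let $M$ be a perfect matching of $K_n$, and name the ends of each $m\in M$ by $m^+$ and $m^-$. Fix disjoint nonempty sets $A,B,Z\subseteq M$, where $\nu=|Z|$ is divisible by 8, and put $N=A\cup B\cup Z$.

A *row* is a pair $(W,m)$ with $W\subseteq N$ and $m\in W\cap Z$. It stands for the set $U(W,m)$ consisting of $m^+$ and of both ends of every edge in

$$
\big((W\cap Z)\setminus\{m\}\big)\ \cup\ (W\cap B)\ \cup\ (A\setminus W).
$$

This set is odd, and $m$ is the only edge of $M$ that leaves it. Its odd cut inequality is therefore active at $\chi^M$.

A *column* is a sequence $(a,b;e,f_1,\dots,f_\ell)$ with $a\in A$, $b\in B$, $\ell\ge0$ and distinct $e,f_1,\dots,f_\ell\in Z$. It stands for the alternating cycle $C$ which visits

$$
e^-,\,e^+,\ f_1^+,\,f_1^-,\ \dots,\ f_\ell^+,\,f_\ell^-,\ a^+,\,a^-,\ b^+,\,b^-
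$$

in this cyclic order. Note that $e$ is traversed in the opposite direction to the $f_i$. The *slack* of a row and a column is $|(M\triangle C)\cap\delta(U(W,m))|-1$.

**Observation 2.1.** *Consider a row $(W,m)$ and a column $(a,b;e,f_1,\dots,f_\ell)$.*

1. *If $m=e$ and $f_1,\dots,f_\ell\in W$, then the slack is positive if and only if $a,b\in W$.*
2. *If $m=f_i$, $a,b\in W$ and $W\cap\{e,f_1,\dots,f_\ell\}=\{e,f_1,\dots,f_i\}$, then the slack is zero.*

*Proof.* Put $U=U(W,m)$. In both cases $m\in C$, so the slack is $|C\cap\delta(U)|-2$.

In the first case $e^-\notin U$, while $e^+$ and the ends of all $f_j$ lie in $U$. The cycle crosses the cut four times if $a$ lies outside $U$ and $b$ inside, and twice otherwise. In the second case the nodes of $C$ in $U$ form the single interval from $b^+$ to $f_i^+$. ∎

A *rectangle* is a product of a set of rows and a set of columns on which the slack is positive. We will show that $\Omega(|A||B||Z|)$ rectangles are needed to cover all positive entries. Part 2 of the observation is the tool for keeping a column out of a rectangle: the rectangle only has to contain a suitable row $(W,f_i)$. To find such rows for many rectangles at once, we measure how strongly a family of sets restricts its members.

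Let $\mathcal F$ be a nonempty family of subsets of $Z$ whose members all agree on a specified set $Y$ of *fixed* elements. Its *deficiency* is $D=\nu-|Y|-\log|\mathcal F|\ge0$. An element outside $Y$ is *heavy* if it belongs to more than two thirds of the members. The binary entropy of $1/3$ is less than $1-1/13$. By subadditivity of entropy,

$$
\text{there are at most } 13D \text{ heavy elements.} \tag{2}
$$

Now let $\mathcal F$ be any family of subsets of $Z$, let $W\in\mathcal F$, and let $\pi=(z_1,\dots,z_\nu)$ be an ordering of $Z$. Let $D_t(\mathcal F,W,\pi)$ be the deficiency of the family of members of $\mathcal F$ that agree with $W$ on $z_1,\dots,z_t$, with these $t$ elements fixed. For a uniformly random $\pi$ define

$$
h(\mathcal F,W)=\mathbb E_\pi\,\max_{0\le t\le\nu}D_t(\mathcal F,W,\pi).
$$

**Lemma 2.1.** *If $W$ is a uniformly random subset of $Z$ and $x\ge0$, then*
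$$\Pr[W\in\mathcal F\text{ and } h(\mathcal F,W)\ge x]\le 2\cdot 2^{-x/2}.$$

*Proof.* Fix $\pi$ and expose $W$ in this order. The conditional probability of $W\in\mathcal F$ after $t$ steps is $2^{-D_t}$. Stopping when it first drops to $2^{-x}$ or below gives $\Pr[W\in\mathcal F,\ \max_t D_t\ge x]\le2^{-x}$. Hence

$$
\mathbb E\big[\mathbf 1_{W\in\mathcal F}\,2^{\max_tD_t/2}\big]\le1+\int_1^\infty y^{-2}\,dy=2 .
$$

Averaging over $\pi$ and using Jensen's inequality, we get $\mathbb E[\mathbf 1_{W\in\mathcal F}\,2^{h(\mathcal F,W)/2}]\le 2$. The claim follows from Markov's inequality. ∎

The next lemma constructs the cycle. Each index $i$ will correspond to a rectangle, and $P_i$ to the edges that can be spent on it.

**Lemma 2.2.** *Let $e\in S\subseteq Z$. For $i=1,\dots,\ell$ let $k_i\ge1$ and $P_i\subseteq S$, with $1\le|P_1|\le\dots\le|P_\ell|$. For each $f\in P_i$ let $\mathcal F_{i,f}$ be a family of subsets of $Z$, all containing $f$, which has a member $W_{i,f}\supseteq S$ with $h(\mathcal F_{i,f},W_{i,f})\le k_i$. Suppose that*

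$$
\sigma:=\sum_{i=1}^{\ell}\frac{k_i}{|P_i|}\le\frac1{4000}.
$$

*Then there are distinct elements $f_i\in P_i\setminus\{e\}$ and sets $W_i\in\mathcal F_{i,f_i}$ such that, for every $i$,*
$$W_i\cap\{e,f_1,\dots,f_\ell\}=\{e,f_1,\dots,f_i\}.$$

*Proof.* We reveal a uniformly random ordering $\pi=(z_1,\dots,z_\nu)$ of $Z$, one element at a time. The first $\nu/8$ elements are revealed without further action. Then we perform the steps $t=\nu/8+1,\dots,\nu/4$, stopping as soon as $f_1,\dots,f_\ell$ have been chosen.

Suppose that $f_1,\dots,f_{i-1}$ have been chosen before step $t$. For each $j<i$ we hold a nonempty family $\mathcal G_j\subseteq\mathcal F_{j,f_j}$, all of whose fixed elements have been revealed. Call an element *eligible* if it is unrevealed, lies in $P_i$, and is heavy for none of these families. If fewer than $|P_i|/4$ elements are eligible, we *abort*. Otherwise we reveal $z_t$. If it is not eligible, the step ends. If it is eligible, it becomes a fixed element of each $\mathcal G_j$, $j<i$, in one of two ways.

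* With probability $1/3$, set $f_i=z_t$ and keep in each $\mathcal G_j$, $j<i$, the members that omit $z_t$. Let $\mathcal G_i$ consist of the members of $\mathcal F_{i,f_i}$ that agree with $W_{i,f_i}$ on $z_1,\dots,z_t$, and fix these $t$ elements.
* With probability $2/3$, split each $\mathcal G_j$, $j<i$, according to whether a member contains $z_t$, and keep a larger part.

The families remain nonempty, because $z_t$ is not heavy.

Suppose that all $f_i$ get chosen and that $e$ is among the first $\nu/8$ elements. Then $e,f_1,\dots,f_i$ lie in $S\subseteq W_{i,f_i}$ and have been revealed when $\mathcal G_i$ is created. Every member of the final family $\mathcal G_i$ thus contains them and omits $f_{i+1},\dots,f_\ell$, as required. The event concerning $e$ has probability $1/8$. It therefore suffices to show that the process fails to choose all $f_i$ with probability less than $1/8$.

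*Initial deficiencies.* Let $D_i^0$ be the deficiency of $\mathcal G_i$ at its creation, and $D_i^*$ the largest deficiency it ever has. Both are zero if $\mathcal G_i$ is never created.

If $f_i=f$ is chosen at step $t$, then $D_i^0\le D_{t-1}(\mathcal F_{i,f},W_{i,f},\pi)$, since all members of $\mathcal F_{i,f}$ contain $f$. For each $f$, the right-hand side is determined before step $t$. Given the history before step $t$, and given that $f_i$ is chosen in this step, $f_i$ is uniform among at least $|P_i|/4$ eligible elements. Consequently

$$
\mathbb E D_i^0\le\sum_t\mathbb E\Big[\mathbf 1_{f_i\text{ chosen at step }t}\ \frac4{|P_i|}\sum_{f\in P_i}D_{t-1}(\mathcal F_{i,f},W_{i,f},\pi)\Big]
\le\frac4{|P_i|}\sum_{f\in P_i}h(\mathcal F_{i,f},W_{i,f})\le4k_i .
$$

*Later deficiencies.* Let $z_t$ be eligible, and let $\alpha\ge1/3$ be the fraction of members of $\mathcal G_j$ that omit it. If $D$ is the deficiency of $\mathcal G_j$, the step multiplies $2^D$ by a factor with expectation

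$$
\frac1{6\alpha}+\frac1{3\max(\alpha,1-\alpha)}\le1 .
$$

The inequality is clear for $\alpha\ge1/2$. On $[1/3,1/2]$ the expression is convex and equals 1 at both ends. So $2^D$ is a nonnegative supermartingale from the creation of $\mathcal G_j$ on. The maximal inequality gives $\Pr[D_j^*-D_j^0\ge x]\le2^{-x}$ for $x>0$, and therefore

$$
\mathbb E D_j^*\le4k_j+1/\ln2\le6k_j. \tag{3}
$$

*Aborting.* The number of elements of $P_i$ among $z_1,\dots,z_{\nu/4}$ is hypergeometric, with mean $|P_i|/4$ and variance at most $3|P_i|/16$. By Chebyshev's inequality it exceeds $|P_i|/2$ with probability at most $3/|P_i|$. This happens for some $i$ with probability at most $3\sigma$. By (3) and Markov's inequality, $\sum_jD_j^*/|P_j|\ge1/52$ has probability at most $312\sigma$.

Suppose that neither event occurs. While we look for $f_i$, at least half of $P_i$ is unrevealed. By (2), the number of elements that are heavy for some $\mathcal G_j$ is at most

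$$
13\sum_{j<i}D_j^*\le13\,|P_i|\sum_{j<i}\frac{D_j^*}{|P_j|}<\frac{|P_i|}4 .
$$

Here we used the ordering of the sizes $|P_j|$. Hence the process does not abort.

*Running out of steps.* Each step executed while looking for $f_i$ finds it with conditional probability at least $|P_i|/(12\nu)$. The expected number of executed steps is thus at most $12\nu\sigma$. All $\nu/8$ steps are executed with probability at most $96\sigma$.

Altogether the failure probability is at most $411\sigma<1/8$. ∎

To apply Lemma 2.2 we need large sets $P_i$. They are supplied by the following random experiment. Let $W$ be a uniformly random subset of $N$, and obtain $S\subseteq W$ by keeping each element of $W$ independently with probability $2/5$.

The proof of the next lemma combines three known devices: the inductive proof of Bonami's inequality [2], the use of such inequalities to bound agreement probabilities as in Bogdanov and Mossel [1], and the comparison of sets through their first elements in a random order [3].

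**Lemma 2.3.** *For each $W'\subseteq N$ let a set $T(W')\subseteq W'$ be given. Suppose that $\Pr[f\in T(W)]\le\eta$ for every $f\in N$. Put $P(S)=S\cap\bigcup_{W'\supseteq S}T(W')$. Then, with the convention $0/0=0$,*

$$
\mathbb E\,\frac{|T(W)\cap S|}{|P(S)|}\le5\,\eta^{1/8}.
$$

*Proof.* We first show that every real function $\phi$ of $W$ satisfies

$$
\mathbb E\big[\,\mathbb E[\phi\mid S]^4\,\big]\le\big(\mathbb E\,\phi^2\big)^2. \tag{4}
$$

Fix an element of $N$. Let $\varepsilon=1$ if it lies in $W$ and $\varepsilon=-1$ otherwise. The variable $\xi=\mathbb E[\varepsilon\mid S]$ equals $1$ with probability $1/5$ and $-1/4$ otherwise. Thus $\mathbb E\xi=0$, $\mathbb E\xi^2=1/4$ and $|\xi|\le1$. For real $\alpha,\beta$ this gives

$$
\mathbb E(\alpha+\beta\xi)^4\le\alpha^4+\tfrac32\alpha^2\beta^2+|\alpha||\beta|^3+\tfrac14\beta^4\le(\alpha^2+\beta^2)^2 .
$$

Write $\phi=\phi_0+\varepsilon\phi_1$, where $\phi_0,\phi_1$ depend only on the other elements, and put $g_j=\mathbb E[\phi_j\mid S]$. Then $\mathbb E[\phi\mid S]=g_0+\xi g_1$. By Minkowski's inequality and induction on $|N|$,

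$$
\mathbb E(g_0+\xi g_1)^4\le\mathbb E(g_0^2+g_1^2)^2\le\big(\|g_0\|_4^2+\|g_1\|_4^2\big)^2\le\big(\mathbb E\phi_0^2+\mathbb E\phi_1^2\big)^2 .
$$

This is (4).

Choose an independent uniformly random order of $N$, and let $u(S)$ be the first element of $P(S)$, if there is one. Since $T(W)\cap S\subseteq P(S)\subseteq S$, the expectation in the lemma equals $\Pr[u(S)\in T(W)]$. We bound this probability for each fixed order.

Let $v_i(W)$ be the $i$-th element of $T(W)$, if it exists, and let $p_i$ be the probability that $u(S)$ and $v_i(W)$ exist and coincide. In that event $v_1(W),\dots,v_{i-1}(W)\notin S$, so $p_i\le(3/5)^{i-1}$. On the other hand, put $g_f(S)=\Pr[v_i(W)=f\mid S]$. By (4),

$$
p_i\le\mathbb E\max_fg_f(S)\le\Big(\sum_f\mathbb E\,g_f^4\Big)^{1/4}\le\Big(\sum_f\Pr[v_i(W)=f]^2\Big)^{1/4}\le\eta^{1/4}.
$$

Taking the geometric mean of the two bounds, we obtain $\sum_ip_i\le\eta^{1/8}\sum_{i\ge1}(3/5)^{(i-1)/2}\le5\eta^{1/8}$. ∎

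**Proposition 2.1.** *There is an absolute constant $c_0>0$ such that every covering of the positive entries by rectangles has at least $c_0|A||B||Z|$ members.*

*Proof.* Fix a covering by $r$ rectangles. For a rectangle $R$ of the covering and a row $(W,m)$ of $R$ we define two objects.

* The set $\Gamma_R(W,m)\subseteq A\cup B$ consists of all $a$ and $b$ that occur in some column $(a,b;m,f_1,\dots,f_\ell)$ of $R$ with $f_1,\dots,f_\ell\in W$.
* The family $\mathcal F_R(W,m)$ consists of all $Y\subseteq Z$ such that $((W\setminus Z)\cup Y,\,m)$ is a row of $R$.

The *level* of $(W,m)$ in $R$ is the least integer $k\ge1$ with

$$
|\Gamma_R(W,m)|\le k\qquad\text{and}\qquad h(\mathcal F_R(W,m),\,W\cap Z)\le k .
$$

Let $T_{R,k}(W)$ be the set of all $m$ for which $(W,m)$ is a row of $R$ of level $k$. Let $P_{R,k}(S)$ be obtained from $T_{R,k}$ as in Lemma 2.3.

High levels are rare. The definition of $\Gamma_R(W,m)$ involves $W$ only through $W\cap Z$. If $(W,m)$ is a row of $R$, then $\Gamma_R(W,m)\subseteq W$ by Observation 2.1(1). Conditioning on $W\cap Z$, we see that $(W,m)$ is a row of $R$ with $|\Gamma_R(W,m)|\ge k$ with probability at most $2^{-k}$. The family $\mathcal F_R(W,m)$ involves $W$ only through $W\setminus Z$, so Lemma 2.1 applies after conditioning on $W\setminus Z$. For $k\ge2$ we obtain

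$$
\Pr[m\in T_{R,k}(W)]\le2^{-k}+2\cdot2^{-(k-1)/2}\le4\cdot2^{-k/2}. \tag{5}
$$

The final bound holds trivially for $k=1$ as well.

Now fix an outcome $(W,S)$ and elements $a\in S\cap A$, $b\in S\cap B$, $e\in S\cap Z$. Call $R$ *relevant* if $(W,e)$ is a row of $R$ and $a,b\in\Gamma_R(W,e)$. Let $k_R$ be the level of this row in $R$. Then $P_{R,k_R}(S)$ contains $e$, so it is nonempty. We claim that

$$
\sum_{R\text{ relevant}}\frac{k_R}{|P_{R,k_R}(S)|}>\frac1{4000}. \tag{6}
$$

Suppose not. List the relevant rectangles as $R_1,\dots,R_\ell$ so that the sets $P_i=P_{R_i,k_{R_i}}(S)$ have nondecreasing sizes. For each $f\in P_i$ choose a row $(W^{i,f},f)$ of $R_i$ of level $k_{R_i}$ with $W^{i,f}\supseteq S$. Apply Lemma 2.2 to the set $S\cap Z$, the families $\mathcal F_{R_i}(W^{i,f},f)$ and their members $W^{i,f}\cap Z$. It yields elements $f_1,\dots,f_\ell\in S$ and sets $W_1,\dots,W_\ell$.

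For each $i$, the pair $((W^{i,f_i}\setminus Z)\cup W_i,\ f_i)$ is a row of $R_i$, and its first component contains $a$ and $b$. By Observation 2.1(2), this row has slack zero with the column $C=(a,b;e,f_1,\dots,f_\ell)$. Hence $C$ is a column of none of $R_1,\dots,R_\ell$.

However, all entries of $C$ lie in $S\subseteq W$. By Observation 2.1(1), the row $(W,e)$ has positive slack with $C$. A rectangle covering this entry is relevant by the definition of $\Gamma_R$, and it has $C$ as a column. This contradiction proves (6).

Sum (6) over all $(a,b,e)\in(S\cap A)\times(S\cap B)\times(S\cap Z)$. If $(W,e)$ has level $k$ in $R$, then $R$ is relevant for at most $k^2$ pairs $(a,b)$. Therefore

$$
\frac{|S\cap A|\,|S\cap B|\,|S\cap Z|}{4000}\le\sum_R\sum_{k\ge1}k^3\,\frac{|T_{R,k}(W)\cap S|}{|P_{R,k}(S)|}.
$$

Each element of $N$ lies in $S$ independently with probability $1/5$. Taking expectations and using Lemma 2.3 with (5), we find

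$$
\frac{|A||B||Z|}{125\cdot4000}\le r\sum_{k\ge1}5k^3\big(4\cdot2^{-k/2}\big)^{1/8}.
$$

The series converges, which completes the proof. ∎

**Theorem 2.1.** *There is a constant $c_1>0$ with the following property. Let $n\ge48$ be even and let $M$ be a perfect matching of $K_n$. If a polyhedron $Q\supseteq P(K_n)$ satisfies all odd cut inequalities active at $\chi^M$, then $\operatorname{xc}(Q)\ge c_1n^3$. In particular, the radial cone of $P(K_n)$ at $\chi^M$ has extension complexity $\Theta(n^3)$.*

*Proof.* Take $|A|=|B|=|Z|=8\lfloor n/48\rfloor$. We follow the argument of Yannakakis [13]. Consider an extended formulation of $Q$ with inequalities $g_1(y)\ge0,\dots,g_r(y)\ge0$. For each column $C$ choose a solution $y_C$ that maps to $\chi^{M\triangle C}$.

For each row $\rho=(W,m)$, the function $x(\delta(U(W,m)))-1$ is nonnegative on $Q$ and vanishes at $\chi^M\in Q$. By Farkas' lemma, on the solutions of the formulation it equals $\sum_j\lambda_{\rho j}g_j(y)$ for some $\lambda_{\rho j}\ge0$. The $r$ sets

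$$
\{\rho:\lambda_{\rho j}>0\}\times\{C:g_j(y_C)>0\}
$$

are thus rectangles which cover all positive entries. Proposition 2.1 gives the lower bound. The upper bound for the radial cone is that of [11]. ∎

**Corollary 2.1.** *Let $n$ and $M$ be as in Theorem 2.1. Suppose that a feasible linear system in variables $(x,y)$ has the following property for all $c\in\mathbb R^E$: the function $c^Tx$ is bounded above on its solutions if and only if $M$ is a perfect matching of maximum $c$-weight. Then the system has at least $c_1n^3$ inequalities.*

*Proof.* Set all right-hand sides to zero and project onto the $x$-variables. The resulting cone has the same polar as $\operatorname{cone}(P(K_n)-\chi^M)$, so the two cones are equal. Translate by $\chi^M$ and apply Theorem 2.1. ∎

## 3. Testing optimality of stable sets in claw-free graphs

A graph is *claw-free* if no node has three pairwise nonadjacent neighbours. Let $G$ be a claw-free graph with $n$ nodes, and let $\mathrm{STAB}(G)$ be the convex hull of the characteristic vectors of its stable sets. Fix a stable set $I$. Its nodes are called *black* and all others *white*. A white node has at most two black neighbours.

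For a stable set $X$ of white nodes, let $I_X$ be the set of their black neighbours and put $d(X)=\chi^X-\chi^{I_X}$. The graph induced by $X\cup I_X$ has maximum degree at most two. We call $X$ an *alternating cycle* if this graph is a cycle.

We first treat cycles. The wings, the two classes at a black node and the auxiliary matching graph used below are due to Minty [7]. The auxiliary graph may have alternating cycles with no counterpart in $G$, a difficulty of the kind that Nakamura and Tamura [8] found in Minty's weighted algorithm. We remove it by a pruning step which does not depend on the weights.

**Lemma 3.1.** *Suppose that every white node has exactly two black neighbours, and let $w$ be a white node without white neighbours. Then one can construct in polynomial time an extended formulation of size $O(n^2)$ of a cone $L$ such that*

1. *$d(X)\in L$ for every alternating cycle $X$ with $w\in X$ and $|X|\ge4$;*
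2. *every point of $L$ is a nonnegative combination of vectors $d(X)$ of alternating cycles $X$.*

*Proof.* Since $G$ is claw-free,

$$
\text{adjacent white nodes have a common black neighbour.} \tag{7}
$$

*Pruning.* Call a white node $p$ *supported* if there are white nodes $x,y$, both nonadjacent to $p$, such that the black neighbourhoods of $x,p,y$ are $\{r_{-1},r_0\}$, $\{r_0,r_1\}$, $\{r_1,r_2\}$ for four distinct black nodes. Delete unsupported white nodes as long as there are any, and then delete isolated black nodes. No node of an alternating cycle with $|X|\ge4$ is deleted. If $w$ is deleted, take $L=\{0\}$. Otherwise we continue in the remaining graph.

*Wings and classes.* A *wing* is a maximal nonempty set of white nodes with the same two black neighbours. Let $H$ be the simple graph on the black nodes which has one edge for each wing. Its minimum degree is at least two. Call a black node *split* if its neighbours can be divided into classes 1 and 2 so that two neighbours from different wings are adjacent exactly when they are in the same class. This can be tested in polynomial time. We fix such classes at each split node.

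Every node $r$ of degree at least three in $H$ is split [7]. To see this, take three neighbours of $r$ from different wings. They cannot have three nonadjacent pairs, as this gives a claw at $r$. They cannot have exactly one nonadjacent pair either, as this pair and the second black neighbour of the third node give a claw. So the number of nonadjacent pairs is even. Triangles generate the cycle space of a complete multipartite graph with at least three parts. Hence the nonadjacent pairs from different wings form a cut of the complete multipartite graph on the wings at $r$, and this cut gives the classes.

The two black neighbours of $w$ are also split. At each of them the other neighbours form a clique, so we can give $w$ a class of its own.

A *chain* is a path $r_0,\dots,r_k$ in $H$, with $k\ge1$, whose ends are distinct and split and whose interior nodes are not split. Interior nodes have degree two, so different chains share no edges and no interior nodes. Fix a direction for each chain, and let $W_i$ be the wing of $r_{i-1}r_i$.

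*Claim 1. If $k\ge2$, then all nodes of $W_1$ are in the same class at $r_0$.*

Suppose not. For $p\in W_1$ let $B(p)$ be the set of nodes of $W_2$ that are nonadjacent to $p$. Let $p,q\in W_1$ be in different classes at $r_0$.

Assume first that $p$ and $q$ are nonadjacent. Each $y\in W_2$ is adjacent to at least one of them, since there is no claw at $r_1$. It is not adjacent to both, since otherwise $p,q,r_2$ give a claw at $y$. So $B(q)=W_2\setminus B(p)$.

Assume now that $p$ and $q$ are adjacent. The node $p$ is supported, and $W_1,W_2$ are the only wings at $r_1$. Hence $r_0$ has a neighbour $x$, nonadjacent to $p$, whose second black neighbour is neither $r_1$ nor $r_2$. Then $x$ is in the class of $q$ at $r_0$, so it is adjacent to $q$. By (7), $x$ has no neighbour in $W_2$. If some $y\in B(p)$ were adjacent to $q$, then $x,p,y$ would give a claw at $q$. Thus $B(p)\subseteq B(q)$, and equality holds by symmetry.

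Both classes meet $W_1$, so there is a set $B_0\subseteq W_2$ such that every $B(p)$ equals $B_0$ or $W_2\setminus B_0$. Put $\{p\in W_1:B(p)=B_0\}\cup(W_2\setminus B_0)$ in one class at $r_1$, and all other neighbours of $r_1$ in the other class. This shows that $r_1$ is split, a contradiction.

*Claim 2. If $k=1$ and $p,q\in W_1$ are in different classes at both $r_0$ and $r_1$, then $p$ and $q$ are nonadjacent.*

Let $x,y$ be nodes which show that $p$ is supported. They are nonadjacent by (7). Each is in the class of $q$ at the corresponding end of the chain, so both are adjacent to $q$. If $p$ were adjacent to $q$, then $x,p,y$ would give a claw at $q$.

*The formulation.* A *traversal* of a chain is a sequence $p_1\in W_1,\dots,p_k\in W_k$ in which consecutive nodes are nonadjacent. Its *type* is $(i,j)$, where $i$ is the class of $p_1$ at $r_0$ and $j$ is the class of $p_k$ at $r_k$.

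Define a multigraph $\hat G$ as follows. For each split node $r$ it has two nodes $r^1,r^2$ joined by an edge, and these edges form a perfect matching $\hat M$. For each chain and each type $(i,j)$ that occurs among its traversals, it has an edge $r_0^ir_k^j$. There are $O(n)$ nodes and edges. By [11], the cone

$$
\hat K=\operatorname{cone}(P(\hat G)-\chi^{\hat M})
$$

has an extended formulation of size $O(n^2)$. This cone is generated by the vectors $\chi^{C\setminus\hat M}-\chi^{C\cap\hat M}$ of the $\hat M$-alternating cycles $C$ of $\hat G$.

For each edge $g\notin\hat M$, the traversals belonging to $g$ are the source-sink paths of an acyclic network with layers $W_1,\dots,W_k$. Each white node occurs in at most four of these networks, so their total size is $O(n^2)$. Consider a point $x\in\hat K$ together with, for each $g\notin\hat M$, a nonnegative flow of value $x_g$ in the network of $g$. Map these data linearly to the vector with the following coordinates:

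* at a white node, the total flow through it;
* at an interior node of a chain, $-\sum_g x_g$, summed over the edges $g$ of that chain;
* at a split node $r$, the value $x_{r^1r^2}$;
* zero at all other nodes.

Let $L$ be the image. Decompose $x$ into cycles and the flows into paths. This shows that $L$ is generated by the images of the following configurations: an alternating cycle $C$ of $\hat G$, together with one traversal for each edge of $C\setminus\hat M$. Let $X$ be the union of the traversals of such a configuration.

Suppose that the edges of $C\setminus\hat M$ belong to different chains. These chains then form a cycle of $H$, and $X$ has one node in each of its wings. Two nodes of $X$ that meet at an interior node of a chain are nonadjacent by the definition of a traversal. Two that meet at a split node lie in different wings and different classes, so they are nonadjacent too. All other pairs are nonadjacent by (7). Thus $X$ is an alternating cycle, and the image is $d(X)$.

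Suppose instead that two edges of $C\setminus\hat M$ belong to the same chain. Then $C$ consists of these two edges and two edges of $\hat M$, and the two types differ in both positions. By Claim 1 we have $k=1$. By Claim 2, $X$ consists of two nonadjacent nodes of one wing. Again $X$ is an alternating cycle and the image is $d(X)$. This proves statement 2.

Finally, let $X\ni w$ be an alternating cycle with $|X|\ge4$. It defines a cycle of $H$ with at least two split nodes, namely the neighbours of $w$. The split nodes divide this cycle into chains and divide $X$ into traversals. At each split node, the two adjacent members of $X$ are nonadjacent to each other and come from different wings, so they are in different classes. Hence $X$ arises from a configuration, and statement 1 follows. ∎

**Theorem 3.1.** *Let $G$ be a claw-free graph with $n$ nodes and let $I$ be a stable set of $G$. The radial cone of $\mathrm{STAB}(G)$ at $\chi^I$ has an extended formulation of size $O(n^4)$, which can be constructed in polynomial time.*

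*Proof.* Let $K=\operatorname{cone}(\mathrm{STAB}(G)-\chi^I)$. This cone contains $-\chi^{\{r\}}$ for all $r\in I$, and $d(X)$ for all stable sets $X$ of white nodes. If $J$ is stable and $X=J\setminus I$, then $I_X\subseteq I\setminus J$, so $\chi^J-\chi^I$ is a sum of such vectors. Moreover, $d(X)$ is additive over the components of the graph induced by $X\cup I_X$. So $K$ is generated by the vectors $-\chi^{\{r\}}$ and by those $d(X)$ for which $X\cup I_X$ induces a path or a cycle.

Let $K_0$ be the cone spanned by the vectors $-\chi^{\{r\}}$ and by the generators with $|X|\le4$. It has a formulation of size $O(n^4)$, with one nonnegative variable for each generator.

For the remaining generators, consider the quadruples $(u,s,v,t)$ with the following properties: $u$ and $v$ are distinct nonadjacent white nodes, $s$ is a black node adjacent to $u$ but not to $v$, and $t$ is a black node adjacent to $v$ but not to $u$. There are $O(n^2)$ such quadruples. Fix one, and let $O=I_{\{u,v\}}\setminus\{s,t\}$. Form a graph $G'$ from the subgraph of $G$ induced by

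* the black nodes outside $O$, and
* the white nodes, other than $u,v$ and their neighbours, which have two black neighbours, both outside $O$,

by adding a new white node $w$ adjacent to $s$ and $t$ only.

The graph $G'$ is claw-free. Indeed, a claw containing $w$ would have centre $s$ or $t$, and replacing $w$ by $u$ or $v$, respectively, would give a claw of $G$. Let $L$ be the cone given by Lemma 3.1 for $G'$ and $w$. Let $\psi$ be the linear map which sends the unit vector of $w$ to $\chi^{\{u,v\}}-\chi^O$ and keeps the other unit vectors.

Let $X'$ be an alternating cycle of $G'$. Obtain $X$ from $X'$ by replacing $w$, if present, by $u$ and $v$. Then $X$ is a stable set of white nodes of $G$, and $\psi(d(X'))=d(X)$. Hence $\psi(L)\subseteq K$.

Conversely, let $d(X)$ be a generator of $K$ with $|X|\ge5$. List $X$ along its path or cycle as $u,x_1,\dots,x_k,v$, where $k\ge3$. Let $s$ be the black node between $u$ and $x_1$, and $t$ the black node between $x_k$ and $v$. Then $(u,s,v,t)$ is one of our quadruples. In its graph $G'$, the set $X'=\{w,x_1,\dots,x_k\}$ is an alternating cycle with $|X'|\ge4$. So $d(X)=\psi(d(X'))\in\psi(L)$.

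We conclude that $K$ is the Minkowski sum of $K_0$ and of the $O(n^2)$ cones $\psi(L)$, each of which has a formulation of size $O(n^2)$. Translating by $\chi^I$ proves the theorem. ∎

**Corollary 3.1.** *Given a claw-free graph $G$ with $n$ nodes and a stable set $I$, one can construct in polynomial time a linear system with $O(n^4)$ inequalities such that, for every weight vector $c$, the function $c^Tx$ is bounded above on its solutions if and only if $I$ is a stable set of maximum $c$-weight.*

## Concluding remarks

### $T$-joins

Walter and Weltge [12, Theorem 7] state the $T$-join version of the result of [11] as follows: the radial cone of the $T$-join polyhedron of $K_n$ at a vertex $\chi^J$ has extension complexity $O(|J|n^2)$. This is tight whenever $|T|\ge48$ and $J$ is a perfect matching of $T$.

To see this, choose $Z\subseteq J$ with $|Z|=8\lfloor|T|/48\rfloor$. The nodes not covered by $Z$ fall into at least $n/3$ blocks, each of which is an edge of $J$ or a single node outside $T$. Let $A$ and $B$ be disjoint sets of $\lfloor n/6\rfloor$ blocks each. Define rows and columns as in Section 2, with the cycle visiting a one-node block once. Then $J\triangle C$ is a $T$-join, and $\delta(U(W,m))$ is a $T$-cut that meets $J$ only in $m$. Observation 2.1 remains valid, and the proof of Proposition 2.1 uses nothing else about the slacks. As in Theorem 2.1, the extension complexity is therefore $\Theta(|T|n^2)$.

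### Open problems

Theorem 2.1 concerns complete graphs. We do not know whether the bound $O(|V||E|)$ is also optimal in the worst case for sparse graphs.

For claw-free graphs with $n$ nodes, the worst-case size lies between $\Omega(n^{3/2})$ and $O(n^4)$. The lower bound follows from Theorem 2.1, because the perfect matching polytope of a complete graph is a face of the stable set polytope of its line graph. It would be interesting to determine the exponent.
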